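# The communication cost of conflict-free joint decisions, with and without entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who share indivisible resources must avoid selecting the same one, yet each would like its selections to follow its own probabilistic preference. Both goals can be met when no resource has total demand above one, and entangled light has been proposed as a way to coordinate players whose preferences are private. We prove that entanglement has an advantage over every classical protocol for this task. Consider $M$ players, with $M$ large, and $N\ge 2M$ choices, none with total demand above one. We count the expected number of bits that must be broadcast to keep the squared preference loss at most $\delta$, ignoring local computation and factors polylogarithmic in $N$. With shared randomness, the optimal cost is $M^{5/4}\delta^{-1/4}$ for $1/M\le\delta\le M/\ln^8M$, and $M^{3/2}\sqrt{\ln(1/\delta)}$ for $e^{-M}\le\delta\le 1/M$. It is $M^2$ for smaller losses, including zero. With shared entanglement, the optimal cost is $M$ whenever $M^{-O(1)}\le\delta\le1$. Furthermore, with ideal lossless optics, exactly zero loss is achievable with $N$ bits and $M$ photons on average.

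**Keywords:** joint decision-making, resource allocation, communication complexity, entanglement

## 1 Introduction

Suppose that many devices select among wireless channels. Each device has its own distribution over the channels, produced for example by a bandit algorithm. Independent sampling respects these distributions but causes conflicts. A central scheduler avoids conflicts, but it must first be told what everyone wants.

Shinkawa et al. [1] formulated this problem and measured dissatisfaction by a squared loss. For two players, they proved that zero loss is possible exactly when no choice has total demand above one, and they conjectured sufficiency for more players. The conjecture follows from the Birkhoff–von Neumann theorem [2], in a form familiar from random assignment [3]. That argument, however, places all preferences in one person's hands.

A series of studies seeks to coordinate the players by quantum effects instead. Chauvet et al. used entangled polarizations [4], and Amakasu et al. used interference of orbital angular momentum [5]. Shinkawa et al. identified the disclosure of preferences as a main obstacle and proposed two-player interference methods, which in general have nonzero loss [6]. Later work treats bandit learning [7] and conflict avoidance for three players [8]. To our knowledge, none of these studies establishes an advantage over all classical methods.

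Two questions therefore remain. How much must classical players tell each other in order to satisfy their preferences without conflict? Does entanglement reduce this amount?

This study answers both when there are at least twice as many choices as players. Up to logarithmic factors, $M$ classical players need $M^{5/4}$ bits for constant loss, $M^{3/2}$ bits for loss $1/M$, and $M^2$ bits for zero loss. Entangled players need only $M$ bits in the first two cases. All these bounds are tight and rest on no computational assumption. The expensive part turns out to be deciding which choices to leave vacant.

Quantum communication advantages are known for other distributed tasks, including modular sums [9], inner products [10] and inference [11]. Our proofs also use earlier ideas. The first lower bound adapts the Fisher-information method of Barnes, Han and Özgür [12]. Our sampler starts from the random walks of Goel, Kapralov and Khanna [13]. It is related to Bernoulli factories for matchings [14, 15], which see only samples, whereas our players know their own probabilities. The optical step is a geometric phase gate of the kind developed by Spiller et al. [16]. The principle that weak rotations cost about their total angle appears in [17, 18], and the use of photon number as a communication cost follows [19].

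## 2 Theory

### 2.1 Problem formulation

There are $M\ge2$ players and $N\ge M$ choices, called arms. Player $m$ alone knows its preference, a probability vector $x_m=(x_m(1),\dots,x_m(N))$.

**Definition 2.1.** The *popularity* of arm $j$ is $S_j=\sum_m x_m(j)$. A preference profile is *feasible* if $S_j\le1$ for all $j$.

The players communicate through a public blackboard. Its contents and a shared random string determine who writes the next bit, or that the protocol stops. Each player then privately selects an arm. Private randomness and local computation, including exact real arithmetic, are free. On every feasible profile, the protocol must stop and produce distinct arms with probability one.

The *satisfied preference* $\pi_m(j)$ is the probability that player $m$ selects arm $j$. As in [1], the loss is
$$L=\sum_{m,j}\bigl(\pi_m(j)-x_m(j)\bigr)^2 .$$

**Definition 2.2.** The *cost* of a protocol is the supremum, over feasible profiles, of the expected number of bits written. We write $C(\delta)$ for the infimum cost of protocols with $L\le\delta$ on every feasible profile. We write $Q(\delta)$ for the same quantity when the players also share an entangled state, independent of their preferences, and may perform local quantum operations.

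The blackboard is classical in both cases. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, and $\ln(1/0)=\infty$.

### 2.2 Theorem 1

#### 2.2.1 Statement

**Theorem 2.1.** *Let $N\ge2M$, with $M$ sufficiently large.*

*(a) If $1/M\le\delta\le M/\ln^8M$, then*
$$C(\delta)=\Omega\bigl(M^{5/4}\delta^{-1/4}/\sqrt{\ln M}\bigr).$$

*(b) If $0\le\delta\le1/M$ and $t=\min\{M,\ln(1/\delta)\}$, then*
$$C(\delta)=\Omega\bigl(M^{3/2}\sqrt t/\ln M\bigr).$$
*The divisor $\ln M$ can be omitted when $\delta\le M^{-7000}$. In particular, $C(0)=\Omega(M^2)$.*

#### 2.2.2 Outline of the proof

We give the players random preferences with popularities slightly below one. For (a), the vacancy of an arm must be correlated with its popularity, and producing this correlation requires information. For (b), we show that a short transcript cannot rule out that some vacant arm has popularity exactly one.

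#### 2.2.3 Preference setting

Fix integers $d\le M$ and $D\equiv d\pmod2$ with $4\sqrt{d\ln M}\le D\le d$, and put $K=(d+D)/2$. Form $\lfloor M/d\rfloor$ groups of $d$ players. Give each group its own $K$ pairs of arms, and call the arms of pair $k$ $(k,+)$ and $(k,-)$. Each leftover player wants a separate arm with probability one. At most $2M$ arms are used, and the total number $R$ of pairs satisfies $M/4\le R\le M$.

For each pair $k$ of its group, player $m$ receives an independent uniform sign $z_{mk}$ and puts preference $1/K$ on arm $(k,z_{mk})$. Let $Z_k=\sum_m z_{mk}$, summed over that group. Then
$$1-S_{(k,\pm)}=\frac{D\mp Z_k}{2K}.\tag{2.1}$$
The profile is feasible exactly when all $|Z_k|\le D$. By Hoeffding's inequality, this fails with probability at most $2M^{-7}$.

Take a protocol with loss at most $\delta$ and cost $C$. We may assume $C\le M^2$. Run it on the random profile, feasible or not, and cut it off after $M^6$ bits. On a feasible profile, the cutoff has probability at most $M^{-4}$. If the protocol finishes, let each player announce which of the used arms it selected, if any. The extended transcript has expected length
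$$C'\le C+O(M\log M).$$

Let $\Pi$ denote this transcript together with the shared string. Given the string, the probability of a transcript is a product of one factor for each player. Hence the vectors $z_m=(z_{mk})_k$ remain independent given $\Pi$. Let $H_\Pi$ denote entropy in bits under this conditional law, and put
$$J=\sum_m\bigl(K-H_\Pi(z_m)\bigr),$$
summed over the players in groups. For a fixed string the transcripts form a prefix-free set, so
$$\mathbb EJ=I(z;\Pi)\le C'.\tag{2.2}$$
We use Pinsker's inequality in the following form: a sign with mean $\mu$ has entropy at most $1-\mu^2/2$.

#### 2.2.4 When $\delta\ge1/M$

Choose $d=\lfloor\sqrt{M/(200\delta)}\rfloor$ and the least admissible $D$. This is possible because $d=\Omega(\ln^4M)$.

Put $\mu_{mk}=\mathbb E[z_{mk}\mid\Pi]$. For $m\ne m'$, conditional independence gives $\mathbb E[\mu_{mk}\mu_{m'k}]=\mathbb E[z_{mk}z_{m'k}]=0$. Subadditivity of entropy and (2.2) therefore give
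$$\sum_k\mathbb E\bigl[\mathbb E[Z_k\mid\Pi]^2\bigr]=\sum_{m,k}\mathbb E\mu_{mk}^2\le2C'.\tag{2.3}$$

Let $V_k$ indicate that the protocol finishes and no member of the group selects $(k,+)$. It is a function of $\Pi$. Define $b_k(z)$ by
$$\mathbb E[V_k\mid z]=\frac{D-Z_k}{2K}+b_k(z).$$
On a feasible profile there are no conflicts. By (2.1), $b_k$ is then within $M^{-4}$ of the sum of the $d$ errors $x_m(k,+)-\pi_m(k,+)$. On any profile, $|b_k|\le2$. By the Cauchy–Schwarz inequality,
$$\sum_k\mathbb Eb_k^2\le2d\delta+10M^{-6}\le\frac{R}{16d}.$$
Since $\mathbb EZ_k=0$, $\mathbb EZ_k^2=d$ and $d\le2K\le2d$, it follows that
$$-\sum_k\mathbb E[V_kZ_k]\ge\frac{Rd}{2K}-\sqrt{\frac R{16d}}\sqrt{Rd}\ge\frac R4,$$
$$\sum_k\mathbb EV_k\le\frac{RD}d+\frac R{4\sqrt d}\le\frac{2RD}d .$$
In the first sum we may replace $Z_k$ by $\mathbb E[Z_k\mid\Pi]$. Cauchy–Schwarz and (2.3) then yield
$$\frac{R^2}{16}\le\frac{2RD}{d}\cdot2C'.$$
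Thus $C'\ge Rd/(64D)=\Omega(M\sqrt{d/\ln M})$. This dominates the $O(M\log M)$ announcement cost, which proves (a).

#### 2.2.5 When $\delta\le1/M$

For $M^{-7000}<\delta\le1/M$, part (b) follows from (a) and $C(\delta)\ge C(1/M)$. Otherwise $t\ge7000\ln M$. Take $d=M$, and let $D$ be the largest integer of the correct parity with $D\le\sqrt{Mt}/8$. Then
$$10\sqrt{M\ln M}\le D\le M/8 .$$
It suffices to derive a contradiction from $C'\le MD/2048$.

With probability at least $1/2$, $\Pi$ has all three of the following properties:

1. The protocol finishes.
2. $J\le MD/512$.
3. $|\mathbb E[Z_l\mid\Pi]|\le D/2$ for every pair $l$.

Indeed, the first fails with probability $o(1)$, and the second with probability at most $1/4$ by (2.2). Jensen's inequality gives $\mathbb E\exp(\theta\,\mathbb E[Z_l\mid\Pi])\le e^{\theta^2M/2}$, so the third fails with probability at most $2Me^{-D^2/(8M)}=o(1)$.

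Fix such a $\Pi$, and let $\nu$ be the conditional law of $z$.

**[Step 1] Finding a vacant arm that is weakly correlated with every other pair.** There are $M+D$ used arms. Hence the set $W$ of pairs containing a vacant arm has $|W|\ge D/2$. We claim that some $k\in W$ satisfies
$$\sum_m\bigl(1-H_\Pi(z_{mk}\mid z_{ml})\bigr)\le M/128\qquad\text{for all }l\ne k.\tag{2.4}$$

If not, draw an arrow from each $k\in W$ to a violating $l$. Delete one arrow from each directed cycle. The cycles are disjoint and have length at least two, so at least $D/4$ arrows remain. Order the pairs so that every remaining arrow points to an earlier pair. The chain rule in this order gives $J>(D/4)(M/128)$, contrary to property 2.

Fix $k$ satisfying (2.4). By symmetry, assume that $(k,+)$ is vacant. Put $\mu_m=\mathbb E_\nu z_{mk}$ and $\phi_{ml}=\mathbb E_\nu[z_{mk}\mid z_{ml}]$. Pinsker's inequality gives $\sum_m\mathbb E_\nu\phi_{ml}^2\le M/64$. Both $\mu_m^2$ and $\operatorname{Cov}_\nu(z_{mk},z_{ml})^2$ are at most $\mathbb E_\nu\phi_{ml}^2$. Consequently,
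$$\sum_m\mu_m^2\le\frac M{64},\qquad\sum_m\bigl|\operatorname{Cov}_\nu(z_{mk},z_{ml})\bigr|\le\frac M8\quad(l\ne k).\tag{2.5}$$

**[Step 2] Raising its popularity to one.** Define a law $\nu'$ by
$$\frac{d\nu'}{d\nu}=\prod_m\bigl(1+\lambda(z_{mk}-\mu_m)\bigr),\qquad\lambda=\frac{D-\mathbb E_\nu Z_k}{\sum_m(1-\mu_m^2)} .$$
By property 3 and (2.5), $0<\lambda\le2D/M\le1/4$. Thus $\nu'$ is a probability law under which the players are independent. It satisfies
$$\mathbb E_{\nu'}Z_k=D,\qquad|\mathbb E_{\nu'}Z_l|\le\frac D2+\frac{\lambda M}8\le\frac{3D}4\quad(l\ne k).$$

By Darroch's theorem [20], if a sum of independent Bernoulli variables has an integer mean, that integer is a mode. Applied to $(M+Z_k)/2$, whose mean is $K$, it gives $\nu'(Z_k=D)\ge1/(M+1)$. For $l\ne k$, Hoeffding's inequality gives
$$\nu'(|Z_l|>D)\le2e^{-D^2/(32M)}\le2M^{-3}.$$

Let $E$ be the event that the profile is feasible and $Z_k=D$. Then $\nu'(E)\ge1/(2M)$, and Cauchy–Schwarz gives
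$$\nu'(E)^2\le\nu(E)\prod_m\bigl(1+\lambda^2(1-\mu_m^2)\bigr)\le\nu(E)\,e^{4D^2/M}\le\nu(E)\,e^{t/16}.$$

**[Step 3] Comparing with the loss.** Average over $\Pi$. With probability at least $e^{-t/16}/(8M^2)$, the profile is feasible and an arm of popularity one is left vacant.

On a feasible profile there are at most $M$ such arms $j$, and each is vacant with probability $\sum_m(x_m(j)-\pi_m(j))$. By Cauchy–Schwarz, these probabilities total at most $M\sqrt\delta\le Me^{-t/2}$. Hence $e^{7t/16}\le8M^3$, which contradicts $t\ge7000\ln M$. $\square$

### 2.3 Theorem 2

#### 2.3.1 Statement

The bounds of Theorem 2.1 are tight up to factors polylogarithmic in $N$.

**Theorem 2.2.** *(a) For $N\ge M$ and $0\le\delta\le1$,*
$$C(\delta)=O\Bigl(M^{3/2}\sqrt{\min\{M,\ln(N/\delta)\}}\,\log^3N\Bigr).$$

*(b) Under the assumptions of Theorem 2.1(a), $C(\delta)=\tilde O(M^{5/4}\delta^{-1/4})$.*

#### 2.3.2 Auxiliary lemmas

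Consider a feasible profile on $n\ge M$ arms. A *vacancy coin* consists of a uniformly random arm $j$ and a bit that, given $j$, equals one with probability $1-S_j$. A *batch* is a public list of $n$ independent vacancy coins.

**Lemma 2.1.** *Given access to independent batches, a classical protocol achieves $L=0$ on every feasible profile with $O(\log^2n)$ batches and $O(n\log^3n)$ further bits in expectation. No batches are needed if $n=M$. For arbitrary profiles and arbitrary batch contents, the protocol is still conflict-free, requests at most $n^{O(1)}$ batches, and writes $n^{O(1)}$ bits in expectation.*

**Lemma 2.2.** *Let $n=\min\{N,5M\}$ and $0\le\zeta\le N^{-a}$, where $a$ is a sufficiently large constant. Suppose that a subprotocol produces a batch within total variation distance $\zeta$, at expected cost at most $\beta$, on every feasible profile on $n$ arms. Suppose also that it costs at most $n^{O(1)}\beta$ in expectation on other profiles. Then loss at most $\zeta$ is achievable on $N$ arms at cost*
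$$O\bigl(\beta\log^2n+n\log^3n+M\min\{M,\ln(1/\zeta)\}\log N\bigr).$$
*This holds with or without entanglement.*

#### 2.3.3 Outline of the proof

The lemmas are proved in Appendices A and B. They reduce (a) to producing one batch. For each coin we compare $S_j$ with a random threshold, estimating $S_j$ only as accurately as that comparison requires. For (b), the players first make their preferences sparse, as described in Appendix C.

#### 2.3.4 Classical vacancy coins

Put $n=\min\{N,5M\}$, $\zeta=\min\{\delta,N^{-a}\}$ and $\tau=\min\{M,\lceil\ln(2n^2/\zeta)\rceil\}$. For each coin, use the shared string to choose its arm $j$ and a uniform $U\in[0,1]$. The desired bit is the indicator of $U>S_j$.

In round $s=1,2,\dots$, put $g=2^{-s}$ and $q=3\tau4^s$. For each undecided coin, player $m$ rounds $qx_m(j)$ to an adjacent integer at random, preserving its mean. The player writes the nonzero results with their coin indices, followed by an end marker. Let $\hat S$ be the sum of the results divided by $q$. If $|U-\hat S|>g$, the bit is set to the indicator of $U>\hat S$.

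A wrong decision requires $|\hat S-S_j|>g$. By the Chernoff bound, this has probability at most $2e^{-qg^2/3}=2e^{-\tau}$. It is impossible once $qg\ge M$, because each rounding error is below one. Hence the batch is exact when $\tau=M$. Otherwise at most $\log_2M$ rounds can err, and the total error probability is at most $2n^2e^{-\tau}\le\zeta$.

We may generate all roundings in advance, independently of $U$. Given its arm, a coin therefore reaches round $s$ with probability at most $4\cdot2^{-s}$. In that round it has at most $\min\{M,q\}$ nonzero results in expectation. The expected number of rounds is $O(\log n)$, so
$$\beta=O\Bigl(M\log n+n\sum_{s\ge1}2^{-s}\min\{M,3\tau4^s\}(\log n+s)\Bigr)=O\bigl(n\sqrt{M\tau}\log n\bigr).\tag{2.6}$$
On an infeasible profile the expected cost is $O(nM\log n)$. Lemma 2.2 now gives (a). $\square$

### 2.4 Theorem 3

#### 2.4.1 Statement

**Theorem 2.3.** *(a) For $N\ge M$ and $0<\delta\le1$,*
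$$Q(\delta)=O\bigl(M\ln(N/\delta)\log^3N\bigr).$$

*(b) Suppose that the players may also exchange optical modes over lossless channels and perform ideal local operations. Then $L=0$ is achievable on every feasible profile with $O(N\log^3N)$ blackboard bits and $O(M\log^3N)$ transmitted photons in expectation.*

*(c) For $N\ge2M$, $M\ge4$ and $\delta\le10^{-5}M$, we have $Q(\delta)\ge M/4$.*

#### 2.4.2 Outline of the proof

We express a vacancy coin as a mixture of interference experiments whose phases are proportional to $S_j$. Each player contributes its share of the phase through weak coherent light, which proves (b). Truncating the photon number and teleporting the light proves (a). Part (c) follows from Tsirelson's bound.

#### 2.4.3 Exact vacancy coins from interference

The Fourier series of the triangle wave gives
$$1-S=\sum_{k\text{ odd}}\frac8{\pi^2k^2}\cos^2\frac{\pi kS}2\qquad(0\le S\le1),\tag{2.7}$$
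where $k$ is positive and the coefficients sum to one. For each coin, publicly choose its arm $j$ and, independently, an odd $k$ with probability $8/(\pi^2k^2)$. It remains to produce a bit with mean $\cos^2(\pi kS_j/2)$.

**[Case 1] $k>M$.** The players write successive binary digits of $x_m(j)$ until they can compare this mean with a shared uniform threshold. After $r$ digits each, the comparison is undecided with probability $O(kM2^{-r})$. The expected cost is thus $O(M\log k)$. Averaged over $k$, this case contributes $O(\log M)$ bits per coin.

**[Case 2] $k\le M$.** Player 1 prepares a qubit in the equal superposition of two basis states, labelled $s=\pm1$. Player $m$ prepares one mode in the coherent state $|\alpha\rangle$, where
$$\alpha=\sqrt{\pi k\,x_m(j)/4}.$$
The mode travels back and forth between them. Whenever player 1 holds it, player 1 applies the controlled parity $|s\rangle|\gamma\rangle\mapsto|s\rangle|s\gamma\rangle$. In between, player $m$ applies displacements, which act by
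$$\mathcal D(\omega)|\gamma\rangle=e^{i\operatorname{Im}(\omega\bar\gamma)}|\gamma+\omega\rangle .$$
In the branch labelled $s$, the mode evolves as follows:
$$\begin{aligned}
|\alpha\rangle&\longrightarrow|s\alpha\rangle\xrightarrow{\mathcal D(i\alpha)}e^{is\alpha^2}|s\alpha+i\alpha\rangle\longrightarrow e^{is\alpha^2}|\alpha+is\alpha\rangle\\
&\xrightarrow{\mathcal D(-\alpha)}e^{2is\alpha^2}|is\alpha\rangle\longrightarrow e^{2is\alpha^2}|i\alpha\rangle .
\end{aligned}\tag{2.8}$$
The final state of the mode does not depend on $s$, so the mode can be discarded. After all players have acted, branch $s$ carries the phase $e^{is\pi kS_j/2}$. Player 1 measures whether the qubit is in its initial state and writes the answer. The answer is yes with probability $\cos^2(\pi kS_j/2)$, as required.

Each player processes all Case 2 coins of the batch together, using one mode per coin and five transmissions in total. Let $A_m$ be the sum of its values $\alpha^2$. By (2.8), the total photon number in each transmission is Poisson with mean at most $2A_m$, in every branch. Since $\mathbb ES_j=M/n$,
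$$\mathbb E\sum_mA_m=\frac\pi4\cdot n\cdot\frac Mn\sum_{k\le M,\ k\text{ odd}}\frac8{\pi^2k}=O(M\log M).\tag{2.9}$$
An exact batch therefore takes $O(M\log M)$ photons and $O(n\log M)$ bits in expectation. Lemma 2.1 with $n=N$ proves (b).

#### 2.4.4 From light to the blackboard

Now take $n=\min\{N,5M\}$ and $\zeta=\min\{\delta,N^{-a}\}$. For a parameter $\tau\ge\ln M$, player $m$ announces $r_m=\lceil15A_m+\tau\rceil$ in unary. Before each of the five transmissions, the sender measures whether the total photon number is at most $r_m$. If it is not, the sender replaces the light by the vacuum.

In the untruncated experiment, the probability of exceeding $r_m$ is at most $(2eA_m/r_m)^{r_m}\le e^{-\tau}$. One truncation thus changes the untruncated state by $O(e^{-\tau/2})$ in trace distance. Quantum operations do not increase trace distance, so the total error is $O(Me^{-\tau/2})$. This is at most $\zeta$ for a suitable $\tau=O(\ln(N/\delta))$.

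The space of at most $r_m$ photons in $n$ modes has dimension at most $(n+1)^{r_m}$. It can be teleported with $O(r_m\log n)$ blackboard bits. Equation (2.9) holds for every profile, so a batch costs $\beta=O(M\tau\log n)$. Lemma 2.2 proves (a).

#### 2.4.5 The lower bound

Form $\lfloor M/2\rfloor$ teams of two players, each team with its own arms $1,2,3$. A leftover player wants a separate arm. Independently and uniformly, give the first member the list $(1,2)$ or $(2,3)$, and give the second $(3,1)$ or $(2,3)$. Each prefers its two listed arms equally, so the profile is feasible. Record a player's sign as $+$ if it selects its second listed arm, and as $-$ otherwise.

A team *wins* if its signs differ when both lists are $(2,3)$ and agree in the other three cases. This is the CHSH game. Without communication, any quantum strategy loses it with probability at least $\sin^2(\pi/8)>1/7$ [21].

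For a fixed profile, let $\xi$ be the largest error $|\pi_m(j)-x_m(j)|$ in a team, and fix an arm on both lists. The team wins whenever both members select listed arms and one of them selects this common arm. Each of these three conditions fails with probability at most $2\xi$. The team therefore loses with probability at most $6\xi$.

Call a team *silent* if neither member ever writes. Until a member is called on, the blackboard is generated by the other players alone. Condition on their preferences, the shared string, and a final blackboard on which the team is silent. The team's lists are still uniform, and its outputs come from local measurements on a state independent of those lists. Hence $\Pr(\text{silent})\le42\,\mathbb E\xi$.

Summing over teams gives $\sum\xi^2\le\delta$, so the expected number of silent teams is at most $42\sqrt{M\delta/2}<M/10$. Every other team writes at least one bit, which proves (c). $\square$

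### 2.5 Conjecture

Theorem 2.3(b) does not bound $Q(0)$, because truncating the light introduces an error. We expect this obstruction to be real, but we have no proof.

**Conjecture 2.1.** For $N=2M$, $Q(0)=M^{2-o(1)}$.

## 3 Performance comparison

The table collects the proved bounds for $N=2M$.

| Allowed loss $\delta$ | Shared randomness | Shared entanglement |
|---|---|---|
| $1$ | $\tilde\Theta(M^{5/4})$ | $\tilde\Theta(M)$ |
| $M^{-c}$, fixed $c\ge1$ | $\tilde\Theta(M^{3/2})$ | $\tilde\Theta(M)$ |
| $\exp(-M^{c})$, fixed $0<c<1$ | $\tilde\Theta(M^{(3+c)/2})$ | $\tilde O(M^{1+c})$ |
| $0$ | $\tilde\Theta(M^2)$ | $\tilde O(M^2)$ |

At zero loss, the optical protocol uses $\tilde O(M)$ bits, photons and transmissions, with at most $N$ modes per transmission. A classical on–off signal that lights $r$ of $N$ modes can be written in $O((r+1)\log N)$ bits. With the same numbers of bits and transmissions, such signalling therefore needs $\Omega(M^2/\log M)$ photons, by Theorem 2.1.

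The spare arms are essential to these separations. When $N=M$, no arm is vacant, and Lemma 2.1 gives $C(0)=O(M\log^3M)$.

## 4 Conclusion

For feasible preferences and $N\ge2M$, we determined the classical communication cost of conflict-free joint decisions at every loss from zero to $M/\ln^8M$, up to factors polylogarithmic in $N$. When $N$ is polynomial in $M$, entanglement lowers the cost by a polynomial factor at constant and inverse-polynomial losses, and our protocol is then optimal up to logarithmic factors. The protocols assume honest players, free local computation and noiseless quantum operations. Optical loss, infeasible preferences and Conjecture 2.1 are left open.

## Appendix A: Construction procedures for Lemma 2.1

We use the Birkhoff–von Neumann theorem: every doubly stochastic matrix is the mean of a random permutation matrix. The random level in Step 2 follows the telescoping idea of [22], and the geometric mixture in Step 4 follows an idea of [23].

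Extend the profile to a doubly stochastic $n\times n$ matrix $X$ by adding $n-M$ dummy rows with entries $(1-S_j)/(n-M)$. It suffices to generate a public permutation $\sigma$ with $\Pr(\sigma(i)=j)=X_{ij}$.

A *draw* from a row is a fresh sample from that row. For a real row, the player writes the sample. For a dummy row, read unused vacancy coins until a bit equals one, and return that coin's arm. This has the correct law and uses $n/(n-M)$ coins in expectation. An *operation* is one real draw or one coin read. All other random choices use the shared string.

Given a permutation $\sigma$, define a walk on the rows: from row $i$, draw an arm $j$ and move to $\sigma^{-1}(j)$. Its transition matrix $P(i,i')=X_{i,\sigma(i')}$ is doubly stochastic, so the uniform distribution is stationary. Put $\eta=n^{-2}$.

**[Step 1] An initial assignment.** We follow [13], starting from the empty assignment. When $u$ rows are unassigned, extend the partial assignment arbitrarily to a permutation. Walk from a uniform unassigned row until an unassigned arm is drawn. Erase the cycles made before this last draw, and give each remaining row the arm drawn on its outgoing step. This assigns one more row.

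Row $i$ supplies at most $1/u$ draws in expectation. To see this, consider a stationary two-sided walk. For $s\ge0$, take the event that it is at $i$ at time $0$ and that its latest visit to an unassigned row, up to time $0$, was at time $-s$. These events are disjoint and have total probability at most $1/n$. The event for $s$ has $u/n$ times the probability that our walk takes its $(s+1)$th draw from $i$.

In total, each row supplies at most $h=\sum_{u\le n}1/u$ draws in expectation. A row receives only an arm that it drew, so the resulting permutation satisfies $\Pr(\sigma(i)=j)\le hX_{ij}$.

**[Step 2] Moving toward the preferences.** To a walk of length $2^s$ we associate a simple path $R_s$ with the same endpoints. For $s=0$, it is the single step, or the empty path if that step is a loop. For $s\ge1$, concatenate the paths of the two halves and erase cycles. Let $\Gamma_s$ be the edges erased in this last operation. They contain no loops, and at each row their in-degree and out-degree are equal and at most two.

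View $R_s$ and $\Gamma_s$ as matrices of edge counts. For a walk with a uniform start, stationarity gives $\mathbb ER_s=2\mathbb ER_{s-1}-\mathbb E\Gamma_s$. With $\kappa=\lceil3\log_2n\rceil$, telescoping yields
$$\sum_{s=1}^{\kappa}2^{-s}\,\mathbb E\Gamma_s(i,i')=\frac{P(i,i')}n-2^{-\kappa}\,\mathbb ER_\kappa(i,i')\qquad(i\ne i').\tag{A.1}$$

One update proceeds as follows. Choose $s\in\{1,\dots,\kappa\}$ with probability $2^{-s}$, and do nothing with the remaining probability. Run a walk of length $2^s$ from a uniform row. Complete $\Gamma_s/2$ to a doubly stochastic matrix by filling in its diagonal. Sample a permutation $\rho$ with that mean, and replace $\sigma$ by $\sigma\circ\rho$.

By (A.1), row $i$ moves to a given new arm $j$ with probability at most $X_{ij}/(2n)$. Each row of $R_\kappa$ sums to at most one, so row $i$ keeps its current arm $j$ with probability at most $1-(1-X_{ij})/(2n)+2^{-\kappa-1}$. Hence $y=\Pr(\sigma(i)=j)$ satisfies
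$$y_{\rm new}\le\Bigl(1-\frac{1-\eta}{2n}\Bigr)y+\frac{X_{ij}}{2n}.$$
After $\lceil12n\ln n\rceil$ updates,
$$y\le\frac{X_{ij}}{1-\eta}+\eta X_{ij}\le(1+3\eta)X_{ij}.\tag{A.2}$$
An update takes $\kappa/n$ draws from each row in expectation. Steps 1 and 2 therefore take $O(\log^2n)$ draws per row and $O(n\log^2n)$ operations in expectation.

**[Step 3] Aborting rarely.** Abort if Steps 1 and 2 would exceed $B=O(n^3\log^2n)$ operations, where $B$ is chosen by Markov's inequality to make this probability at most $\eta$. If they finish, abort anyway with probability $3\eta$. Otherwise output $\sigma$.

Let $\gamma\in[3\eta,4\eta]$ be the probability of aborting, and let $Y_{ij}=\Pr(\text{no abort},\ \sigma(i)=j)$. By (A.2), $Y\le X$ entrywise. All row and column sums of $Y$ equal $1-\gamma$, so
$$X'=(X-Y)/\gamma$$
is doubly stochastic. After an abort, it remains to output a permutation with mean $X'$.

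The matrix $X'$ is a fixed function of the feasible profile. If two such profiles differ entrywise by at most $\xi$, each operation can be coupled with failure probability at most $n\xi$. Their values of $Y_{ij}$ and $\gamma$ thus differ by at most $Bn\xi$. Since $\gamma\ge3n^{-2}$, the function is Lipschitz with constant $n^{O(1)}$.

**[Step 4] Exact correction.** Choose $r\ge1$ with probability $2^{-r}$. Each player writes the first $r+c\lceil\log_2n\rceil$ binary digits of every entry of its preference, for a large constant $c$. If no feasible profile has these digits, output the identity.

For $s\ge1$, let $\Lambda_s$ be the entrywise infimum of $X'$ over feasible profiles with the same first $s+c\lceil\log_2n\rceil$ digits as the true one. Then $0\le\Lambda_1\le\Lambda_2\le\dots\le X'$. By the Lipschitz bound, the entries of $X'-\Lambda_s$ sum to at most $2^{-s}$. We construct doubly stochastic matrices $W_s$, each determined by $\Lambda_1,\dots,\Lambda_s$, such that
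$$\sum_{v\le s}2^{-v}W_v\le\Lambda_s.\tag{A.3}$$

Given $W_1,\dots,W_{s-1}$, put $G=\Lambda_s-\sum_{v<s}2^{-v}W_v\ge0$. This matrix arises from one with all row and column sums $2^{1-s}$ by removing total mass at most $2^{-s}$. For a row set $I$ and a column set $I'$ with $|I|>|I'|$, we therefore have
$$\sum_{i\in I,\ j\notin I'}G_{ij}\ge2^{1-s}(|I|-|I'|)-2^{-s}\ge2^{-s}(|I|-|I'|).$$
These are the cut conditions for sending flow $2^{-s}$ out of each row and into each column under capacities $G$. By the max-flow min-cut theorem, such a flow exists. Choose one by a fixed rule and call it $2^{-s}W_s$.

By (A.3), $\sum_s2^{-s}W_s\le X'$. Both sides are doubly stochastic, so they are equal. The players can compute $W_r$, and they output a permutation with that mean. The overall mean is $Y+\gamma X'=X$.

Step 4 costs $O(Mn\log n)$ bits in expectation and occurs with probability at most $4n^{-2}$. With the operation count above, this gives the stated costs. The assertions about arbitrary inputs follow from the cap $B$ and the fact that the output is always a permutation. $\square$

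## Appendix B: Verification of Lemma 2.2

Put $q=\min\{2M,\lceil8\ln(N^2/\zeta)\rceil\}$. Each player lays its preference along $[0,1)$ in arm order and chooses a private uniform $u\in[0,1)$. It writes the arms containing the points $(u+i)/q$ for $0\le i<q$. This costs $O(Mq\log N)$ bits in total.

For an interval $I$ of arms, let $c(I)$ count the written points in it, and put $S(I)=\sum_{j\in I}S_j$. Player $m$ contributes an unbiased rounding of $qx_m(I)$ to an adjacent integer. If $S(I)>1$, then $c(I)\le q/2$ has probability at most $e^{-q/8}$, and it is impossible when $q=2M$.

Scan the arms from left to right, repeatedly taking the longest interval that is a singleton or has $c(I)\le q/2$. Any two consecutive parts have total count above $q/2$, so there are at most $4M$ parts. Split them further to obtain exactly $n$. A union bound over intervals shows that the merged profile is feasible except with probability $\zeta$.

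Apply Lemma 2.1 to the merged profile, using the subprotocol for the batches. A player assigned part $I$ selects $j\in I$ with probability $x_m(j)/x_m(I)$, or its first arm if $x_m(I)=0$. The selections never conflict.

For a feasible merged profile and exact batches, the loss is zero. At most $n^{O(1)}$ batches are used, so each satisfied preference is within total variation distance $n^{O(1)}\zeta$ of its target. Thus $L\le n^{O(1)}\zeta^2\le\zeta$ when $a$ is large. By the last sentence of Lemma 2.1, the exceptional events add at most $n^{O(1)}\zeta(\beta+1)\le\beta+1$ to the expected cost. $\square$

## Appendix C: Verification of Theorem 2.2(b)

Let $M^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. We achieve loss $O(M\varepsilon^4)$ at cost $\tilde O(M/\varepsilon)$. Taking $\varepsilon$ proportional to $(\delta/M)^{1/4}$ then proves the claim, with the range $\delta=O(1/M)$ covered by Theorem 2.2(a).

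Put $\ell=c\ln N$. Each use of the Chernoff bound below fails with probability at most $N^{-a}$, where $a$ can be made as large as needed by increasing $c$. As in Appendix B, such failures have a negligible effect on loss and cost.

First merge the arms as in Appendix B with $\zeta=N^{-a}$, so that $2M\le n\le5M$. Splitting the parts back into arms does not increase the loss. From now on, $x$ denotes the merged profile.

**[Step 1] Estimation.** The rounding method of Section 2.3.4 with $q=\lceil\ell\rceil$ estimates every popularity within $0.05$. At least $n/3$ arms have popularity at most $3/4$. The players thus obtain a public set $F$ of at least $n/3$ arms, each with popularity at most $0.85$.

Call an entry *light* if it is at most $\varepsilon^2$, and let $s_j$ be the total light mass on arm $j$. Apply the rounding method to the light entries with $q=1,2,4,\dots$, up to the first $q\ge2\ell/\varepsilon^2$. Retire arm $j$ at the first value $q_j$ for which its rounded sum reaches $\ell$. By the Chernoff bound, a retired arm has $\ell/2\le q_js_j\le4\ell$, and every other arm has $s_j\le\varepsilon^2$. This step costs $\tilde O(M)$ bits.

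**[Step 2] Sparse preferences.** Player $m$ privately forms a vector $y_m$. It keeps its non-light entries. It drops its light entries on unretired arms, and we call their total mass $w_m$. On a retired arm, it replaces a light entry by an unbiased rounding of $(1-\varepsilon)x_m(j)$ to an adjacent multiple of $\varepsilon^2/q_j$.

The player can make the sum of these roundings differ from its mean by at most $\varepsilon^2$. Indeed, a point of a box is a convex combination of points of the box that have the same coordinate sum and at most one coordinate strictly between its bounds. The player samples such a point and then rounds the remaining coordinate.

Different players round independently. By the Chernoff bound, the rounded light mass on a retired arm exceeds $s_j$ with probability at most $e^{-\ell/6}$. Barring this, $\sum_my_m(j)\le S_j$ and every arm has $O(\ell/\varepsilon^2)$ nonzero entries. Define
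$$\tilde x_m=\frac{y_m}{1+\varepsilon^2}+\frac{r_m}{|F|}\mathbf 1_F,$$
where $r_m$ makes the entries sum to one. Then $0\le r_m\le w_m+O(\varepsilon)$. Since $\sum_mw_m\le n\varepsilon^2$, we have $\sum_mr_m=O(M\varepsilon)$ and $\sum_mr_m^2=O(M\varepsilon^2)$. The first bound makes $\tilde x$ feasible when $\varepsilon_0$ is small.

Shrinking the light entries, dropping entries, and dividing by $1+\varepsilon^2$ each cause squared error $O(M\varepsilon^4)$ in the mean profile. The mass added on $F$ causes squared error $O(\varepsilon^2)$. Since $\varepsilon^2\le M\varepsilon^4$,
$$\|\mathbb E\tilde x-x\|_2^2=O(M\varepsilon^4).$$

**[Step 3] Sampling.** The players write $O(\log N)$ digits of each $r_m$. This makes the contribution of the $r_m$ to each popularity public up to a negligible error. They then apply Lemma 2.1 to $\tilde x$, producing batches as in Section 2.3.4 with $\tau=O(\log N)$ and rounding only the sparse part.

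In (2.6), the $M$ inside the minimum is now replaced by $O(\ell/\varepsilon^2)$. A batch therefore costs $\tilde O(M/\varepsilon)$, and so does the whole protocol. Its satisfied preferences equal $\mathbb E\tilde x$ up to a negligible error. $\square$
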